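# A Short Proof for Nested Logit Pricing with Price Ladders

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider choosing prices from a finite set under the nested logit model, when the prices must be ordered either inside each nest or from one nest to the next. The preference weights are positive and strictly decreasing in price, and the dissimilarity parameters lie in $[0,1]$. With $n$ products in each nest and $q$ possible prices, Davis, Topaloglu and Williamson showed that $nq$ candidate price vectors per nest suffice in the first case and $nq^3$ suffice in the second. They also showed that linear programs of polynomial size produce the candidates and combine them into an optimal solution. We give a short proof that treats both cases at once. The candidates come from a divide and conquer recursion whose output is an increasing sequence of price vectors, so counting them is immediate. One chain of inequalities shows that the recursion loses nothing. The proof also bounds the time needed to construct the candidates and, for prices ordered between nests, reduces the bound on the number of constraints in the final linear program by a factor of $q$.

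&nbsp;

A seller whose products differ in quality is usually expected to charge more for the better ones. When customers substitute among the products, this expectation adds order constraints to a revenue function that is already not concave. Davis et al. (2017) study two such constraints under the nested logit model. Under *price ladders inside nests*, the products of each nest are ranked and their prices must follow the ranking. Under *price ladders between nests*, the nests are ranked and no price in a nest may exceed a price in the next one. Their main result is that both problems can be solved in polynomial time when the prices come from a finite set.

In this paper, we give a simpler proof of this result. The original proof takes four steps for each type of ladder. It characterizes an optimal price vector through a linearized objective whose multiplier depends on the unknown optimal solution. It then shows that the maximizers of this objective move monotonically with the multiplier, counts these maximizers, and enumerates them by the parametric simplex method. Ladders between nests need an additional appendix on the nests whose revenue falls below the optimal expected revenue. We replace these steps with a single induction, and we handle the low revenue nests with a one-line comparison.

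**Main Results and Contributions.** Suppose that there are $m$ nests, $n$ products in each nest and $q$ possible prices. As in Davis et al. (2017), the preference weights are positive and strictly decreasing in price, and the dissimilarity parameters lie in $[0,1]$. Under ladders inside nests, we construct at most $nq$ candidate price vectors per nest in $O(n^2q^2)$ operations, and combine them through a linear program with $O(m)$ variables and $O(mnq)$ constraints. Under ladders between nests, we construct at most $nq^3$ candidates per nest in $O(n^2q^4)$ operations, and combine them through a linear program with $O(mq)$ variables and $O(mnq^3)$ constraints. The last bound is $O(mnq^4)$ in Davis et al. (2017), and the other size bounds are the same as theirs.

The idea is as follows. Suppose that a price vector $c$ maximizes the linearized objective of a nest for some multiplier, whether or not this is the right multiplier. Then, as far as nonnegative values of the true objective are concerned, any price vector is matched by its coordinatewise minimum or its coordinatewise maximum with $c$. We can therefore discard every vector that is not comparable with $c$, and recurse below and above $c$. The vectors that survive form a chain, and a chain of price vectors has at most $nq$ elements.

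**Related Literature.** The closest work is Davis et al. (2017), and our references to its numbered statements follow the manuscript of April 10, 2016. Building candidates for each nest and combining them through a linear program is the approach of Davis et al. (2014) and Gallego and Topaloglu (2014). The latter paper also uses the concavity of a power function to reach a linearized objective. Xie (2016) gives a combinatorial version of this approach for cardinality constraints. Our combining step is standard. It uses the transformation of Dinkelbach (1967), together with the linear program of a dynamic program over the nests, as in Feldman and Topaloglu (2015) and Davis et al. (2017).

The recursion that we use is also known. It is the chord method of Eisner and Severance (1976) restricted to intervals of a lattice, as in the decomposition algorithm of Fujishige (1980); see Nagano and Kawahara (2013). Exchanging two vectors for their minimum and maximum is the argument of Topkis (1978), and it appears in Lemma 3 of Davis et al. (2017). Hassin and Tamir (1989) maximize convex functions of two additive quantities over matroids. Our contribution is to apply the exchange directly to the nonlinear objective inside the recursion, which makes the characterization and monotonicity results unnecessary.

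In more recent work, Pham and Mai (2026) study constrained nested logit pricing with continuous prices, and Zhu et al. (2026) study finite price sets under mixtures of logit models. Both refer to Davis et al. (2017) for the present problem, and we know of no other proof of that result.

**Organization.** Section 1 states the theorem and reduces it to a question about one nest. Section 2 answers this question and completes the proof. Section 3, which the proof does not use, treats other constraints and recovers the parametric statements of Davis et al. (2017). Section 4 concludes.

## 1 Price Ladders Inside and Between Nests

In this section, we formulate the two pricing problems and show how to combine candidate price vectors once they are available.

### 1.1 Problem Formulation

Let $M=\{1,\dots,m\}$ be the nests, $N=\{1,\dots,n\}$ the products in a nest, and $\Theta=\{\theta^1,\dots,\theta^q\}$ the possible prices, with $0<\theta^1<\dots<\theta^q$. Product $j$ in nest $i$ has a preference weight $v_{ij}(\cdot)$, which is a positive and strictly decreasing function on $\Theta$. Nest $i$ has a dissimilarity parameter $\gamma_i\in[0,1]$, and the no purchase option has weight $v_0\ge 0$. For a price vector $p_i=(p_{i1},\dots,p_{in})\in\Theta^n$, put

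$$
V_i(p_i)=\sum_{j\in N}v_{ij}(p_{ij}),\qquad W_i(p_i)=\sum_{j\in N}p_{ij}\,v_{ij}(p_{ij}),\qquad R_i(p_i)=\frac{W_i(p_i)}{V_i(p_i)}.
$$

The objective is to maximize the expected revenue

$$
\Pi(p_1,\dots,p_m)=\frac{\sum_{i\in M}V_i(p_i)^{\gamma_i}R_i(p_i)}{v_0+\sum_{i\in M}V_i(p_i)^{\gamma_i}}.
$$

Ladders inside nests require $p_{i1}\le\dots\le p_{in}$ for every $i$. Ladders between nests require $\max_j p_{i-1,j}\le\min_j p_{ij}$ for every $i\ge2$. In either problem, $z^*$ denotes the optimal expected revenue. We count arithmetic operations and comparisons and, like Davis et al. (2017), we assume that the powers $V_i(p_i)^{\gamma_i}$ can be evaluated. We prove the following theorem.

**Theorem 1** *For each of the two problems above, we can construct a collection of candidate price vectors for each nest such that some optimal solution charges a candidate in every nest. One linear program gives $z^*$, and a longest path computation over the candidates then gives an optimal solution. The following bounds hold.*

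| | Ladders inside nests | Ladders between nests |
|---|---|---|
| Candidates per nest | at most $nq$ | at most $nq^3$ |
| Operations to construct them, per nest | $O(n^2q^2)$ | $O(n^2q^4)$ |
| Variables in the linear program | $O(m)$ | $O(mq)$ |
| Constraints in the linear program | $O(mnq)$ | $O(mnq^3)$ |

### 1.2 Connection to a Longest Path Problem

Define the contribution of nest $i$ at the revenue level $z$ as $H_i(p_i,z)=V_i(p_i)^{\gamma_i}(R_i(p_i)-z)$. Clearing the positive denominator of $\Pi$, we see that

$$
\Pi(p_1,\dots,p_m)-z\quad\text{has the same sign as}\quad\sum_{i\in M}H_i(p_i,z)-v_0z. \tag{1}
$$

We describe both feasible sets through an ordered set $T$ and sets $L(\ell,w)\subseteq\Theta^n$, one for each pair $\ell\le w$ in $T$.

- Under ladders inside nests, $T$ has one element, and the only set is the *ladder* $\{p_i\in\Theta^n:p_{i1}\le\dots\le p_{in}\}$.
- Under ladders between nests, $T=\Theta$, and $L(\ell,w)$ is the *window* $\{p_i\in\Theta^n:\ell\le p_{ij}\le w\ \ \forall j\in N\}$.

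In both cases, $(p_1,\dots,p_m)$ is feasible if and only if there are $t_0\le\dots\le t_m$ in $T$ with $p_i\in L(t_{i-1},t_i)$ for all $i\in M$. For a feasible solution in the second case, take $t_0=\theta^1$ and $t_i=\max_jp_{ij}$.

Given collections $C_i(\ell,w)\subseteq L(\ell,w)$, form a network with nodes $(i,t)$ for $i=0,\dots,m$ and $t\in T$. For each $p_i\in C_i(\ell,w)$, add an arc from $(i-1,\ell)$ to $(i,w)$ with length $H_i(p_i,z)$. A *full path* goes from layer $0$ to layer $m$, and its arcs give a feasible solution. Since the lengths are affine in $z$, the following problem is a linear program in $(z,y)$:

$$
\begin{aligned}
\min\quad & z\\
\text{s.t.}\quad & y_i(w)\ge y_{i-1}(\ell)+H_i(p_i,z) && \forall\, i\in M,\ \ \ell\le w\text{ in }T,\ \ p_i\in C_i(\ell,w)\\
& y_0(t)=0,\qquad y_m(t)\le v_0z && \forall\, t\in T.
\end{aligned}\tag{2}
$$

The next lemma identifies what we need from the collections.

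**Lemma 2** *Assume that each $C_i(\ell,w)$ contains a maximizer of $H_i(\cdot,z^*)$ over $L(\ell,w)$. Then problem* (2) *has optimal value $z^*$, and any longest full path at $z=z^*$ gives an optimal solution to the pricing problem.*

*Proof.* Take an optimal solution with its $t_0,\dots,t_m$, and replace each $p_i$ by a maximizer that lies in $C_i(t_{i-1},t_i)$. By (1), the expected revenue is still at least $z^*$. Thus, some full path gives an optimal solution. By (1) again, the longest full path is longer than $v_0z$ if and only if $z<z^*$. At $z=z^*$, its length equals $v_0z^*$, so its expected revenue is $z^*$.

It remains to note that $z$ is feasible in (2) for some $y$ if and only if no full path is longer than $v_0z$. In one direction, add the constraints along a path. In the other, let $y_i(t)$ be the length of a longest path from layer $0$ to $(i,t)$. $\square$

## 2 Chains of Candidate Price Vectors

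In this section, we construct the collections that Lemma 2 asks for. We fix a nest and drop its index, so that $p=(p_1,\dots,p_n)$ now denotes a price vector in this nest.

### 2.1 Constructing and Counting Candidate Price Vectors

We compare vectors coordinatewise, and write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum. A *lattice* is a nonempty set $L\subseteq\Theta^n$ that is closed under these two operations. It has a least and a greatest element. The ladder and the windows are lattices. For $a\le b$ in $L$, let $L[a,b]=\{p\in L:a\le p\le b\}$, and define a collection $C[a,b]$ by the following recursion.

1. If $a=b$, return $\{a\}$.
2. Otherwise, $V(a)>V(b)$, so there is a unique $u$ for which $F=W-uV$ satisfies $F(a)=F(b)$. Find any maximizer $c$ of $F$ over $L[a,b]$.
3. If $F(c)=F(a)$, return $\{a,b\}$. Otherwise, return $C[a,c]\cup C[c,b]$.

When the recursion branches, $c$ differs from $a$ and $b$, so $L[a,c]$ and $L[c,b]$ are strictly smaller than $L[a,b]$. Hence, it terminates. Each branching joins a chain from $a$ to $c$ with a chain from $c$ to $b$, so $C[a,b]$ is a chain in $L$ from $a$ to $b$. Each step up a chain raises at least one price, and each price can rise at most $q-1$ times. Therefore,

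$$
|C[a,b]|\le n(q-1)+1\le nq. \tag{3}
$$

For $a\ne b$, the calls form a binary tree whose leaves are the consecutive pairs in the chain. Thus, Step 2 is carried out fewer than $2nq$ times.

For the ladder and the windows, Step 2 takes $O(nq)$ operations. Indeed, we maximize $\sum_jf_j(p_j)$, where $f_j(\theta)=(\theta-u)\,v_j(\theta)$ for $a_j\le\theta\le b_j$ and $f_j(\theta)=-\infty$ otherwise. In a window, we maximize each term separately. In the ladder, the best value $D_j(k)$ for the first $j$ products subject to $p_j\le\theta^k$ satisfies

$$
D_j(k)=\max\big\{D_j(k-1),\ D_{j-1}(k)+f_j(\theta^k)\big\}, \tag{4}
$$

with $D_0(k)=0$ for $k\ge1$ and $D_j(0)=-\infty$ for $j\ge1$. We obtain $c$ by tracing back from $D_n(q)$. In both cases, the whole recursion takes $O(n^2q^2)$ operations.

### 2.2 Optimality of the Candidate Price Vectors

The next lemma is the core of the proof. It says that a concave curve lying above the points $(V,W)$ of the chain lies above the points of all price vectors in the interval.

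**Lemma 3** *Let $L$ be a lattice, let $a\le b$ be in $L$, and let $\phi$ be a concave function on $(0,\infty)$. If the inequality $W(p)\le\phi(V(p))$ holds for all $p\in C[a,b]$, then it holds for all $p\in L[a,b]$.*

*Proof.* We use induction on $|L[a,b]|$. The case $a=b$ is trivial. Otherwise, let $u$, $F$ and $c$ be as in Step 2, and fix $p\in L[a,b]$. We first find vectors $r\le p\le s$ that satisfy the inequality in the lemma and have $F(p)\le\min\{F(r),F(s)\}$.

If $F(c)=F(a)$, then $a$ and $b$ both maximize $F$, and we take $r=a$ and $s=b$. If not, we take $r=p\wedge c\in L[a,c]$ and $s=p\vee c\in L[c,b]$, which satisfy the inequality by the induction hypothesis. Since $F$ is a sum over the products, we have $F(r)+F(s)=F(p)+F(c)$. Neither $F(r)$ nor $F(s)$ exceeds $F(c)$, so both are at least $F(p)$.

Now $V(s)\le V(p)\le V(r)$, and the concave function $\psi(x)=\phi(x)-ux$ attains its minimum over an interval at an endpoint. Therefore,

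$$
F(p)\ \le\ \min\{F(r),F(s)\}\ \le\ \min\{\psi(V(r)),\psi(V(s))\}\ \le\ \psi(V(p)).
$$

Adding $uV(p)$ to both ends gives $W(p)\le\phi(V(p))$. $\square$

Write $C(L)$ for $C[a,b]$ when $a$ and $b$ are the least and greatest elements of $L$. We now apply Lemma 3 to a level curve of the contribution $H$.

**Lemma 4** *Let $L$ be a lattice whose greatest element is a constant vector $b=(w,\dots,w)$. Then, for every real $z$, the chain $C(L)$ contains a maximizer of $H(\cdot,z)$ over $L$.*

*Proof.* If $w<z$, then $b$ is a maximizer. Indeed, every $p\in L$ has $R(p)\le w$ and $V(p)\ge V(b)$, so $H(p,z)\le V(p)^\gamma(w-z)\le V(b)^\gamma(w-z)=H(b,z)$.

If $w\ge z$, let $\eta=\max_{p\in C(L)}H(p,z)$. Since $\eta\ge H(b,z)\ge0$ and $\gamma\in[0,1]$, the function

$$
\phi(x)=zx+\eta\,x^{1-\gamma} \tag{5}
$$

is concave. Multiplying by $V(p)^{1-\gamma}$ shows that $H(p,z)\le\eta$ is equivalent to $W(p)\le\phi(V(p))$. This inequality holds on $C(L)$, so it holds on $L$ by Lemma 3. $\square$

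*Proof of Theorem 1.* The ladder and the windows are lattices with constant greatest elements. For each nest $i$, let $C_i(\ell,w)$ be the chain $C(L(\ell,w))$ computed with the weights of this nest. By Lemma 4, these collections satisfy the assumption of Lemma 2.

By Section 2.1, each chain has at most $nq$ elements and takes $O(n^2q^2)$ operations to construct. A nest has one chain under ladders inside nests, and at most $q^2$ chains under ladders between nests. Problem (2) has $O(m|T|)$ variables, one constraint for each element of each chain, and $2|T|$ further constraints. The bounds in the table follow. $\square$

## 3 Extensions

In this section, we apply the proof to other constraints and relate it to the parametric approach. The assumptions of Section 1.1 on the weights and the dissimilarity parameters remain in force.

### 3.1 Other Quality Consistency Constraints

To impose ladders both inside and between nests, let $L(\ell,w)$ be the intersection of the ladder with the window. This set is a lattice with greatest element $(w,\dots,w)$, and (4) still carries out Step 2. Thus, the second column of bounds in Theorem 1 applies. Similarly, if some products are excluded from a ladder inside a nest, then we optimize their prices separately in Step 2, and the first column applies.

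More generally, each nest may carry any set of constraints of the form $p_j\le p_{j'}$, with or without a ladder between nests. The resulting sets are again lattices with constant greatest elements, so the bounds on the candidates and on the linear program are unchanged. Only Step 2 differs. In terms of the indicators of the events $p_j\ge\theta^k$, it maximizes a linear function of binary variables subject to constraints of the form $x\le x'$. One minimum cut computation solves such a problem (Picard, 1976).

Finally, consider ladders inside nests with a padding $\delta$, so that $p_{j-1}+\delta\le p_j$. Assume that every nest has a feasible vector with $R(p)\ge z^*$, which Davis et al. (2017) ensure through their assumptions on $\Theta$. The feasible set $L$ of a nest is a lattice, and Lemma 3 with $\phi(x)=x\max_{p\in C(L)}R(p)$ shows that $C(L)$ also contains such a vector. Hence, $\eta\ge0$ at $z=z^*$, which is all that the second case in the proof of Lemma 4 needs. In (4), for $j\ge2$, we replace $D_{j-1}(k)$ by $D_{j-1}(k')$, where $k'$ is the number of possible prices not exceeding $\theta^k-\delta$. The first column of bounds applies.

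### 3.2 Connection to Parametric Linear Programs

Davis et al. (2017) obtain their candidates from parametric linear programs. We show that this form of the result also follows. Let $L$ be the ladder or a window, and put $G(u)=\max_{p\in L}\{W(p)-uV(p)\}$. Lemma 3 with affine $\phi$ shows that $C(L)$ contains a maximizer for every $u$. Together with (3), this gives their Theorems 4 and 9, and shows that $G$ has at most $nq$ linear pieces.

Let $C'$ consist of one maximizer for each piece. It contains the greatest element of $L$, which is the only maximizer for large $u$. Suppose that $\phi$ is concave and $W\le\phi(V)$ on $C'$. Given $p\in L$, let $u$ be a supergradient of $\phi$ at $V(p)$, and let $d\in C'$ attain $G(u)$. The tangent argument of Gallego and Topaloglu (2014) gives

$$
W(p)-uV(p)\le W(d)-uV(d)\le\phi(V(d))-uV(d)\le\phi(V(p))-uV(p).
$$

Thus, $C'$ can replace $C(L)$ in Lemma 4 and in problem (2).

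To find $C'$, apply the parametric simplex method to maximizing $\sum_{j,k}(\theta^k-u)\,v_j(\theta^k)\,x_{jk}$ over $x\ge0$, where $k$ ranges over the allowed prices. For a window, there are $n$ constraints $\sum_kx_{jk}=1$. For the ladder, we add the $O(nq)$ constraints $\sum_{h\le k}x_{jh}\ge\sum_{h\le k}x_{j+1,h}$. The vertices are the indicator vectors of the elements of $L$. To see this, view row $j$ of a feasible $x$ as a distribution on $\Theta$, and let $p_j$ be its quantile at a common uniform random level. Then $p\in L$, and the indicator vector of $p$ has mean $x$. These programs have $O(nq)$ variables, and their numbers of constraints are within the bounds of Davis et al. (2017).

Lastly, their Theorems 2 and 7 name a multiplier that works. Fix an optimal solution, and let $p^*$ be its price vector in a given nest. Let $L$ be the ladder or, under ladders between nests, the smallest window containing $p^*$. By (1), $p^*$ maximizes $H(\cdot,z^*)$ over $L$, and choosing any such maximizer in every nest is again optimal. These theorems therefore follow if every maximizer $d$ of $W-uV$ over $L$ also maximizes $H(\cdot,z^*)$, where $u=\max\{\gamma z^*+(1-\gamma)R(p^*),\,z^*\}$.

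Put $\eta=H(p^*,z^*)$. If $\eta\ge0$, then the curve (5) with $z=z^*$ passes through $(V(p^*),W(p^*))$ with slope $u$. The point $(V(d),W(d))$ lies on or above this tangent, hence on or above the curve, so $H(d,z^*)\ge\eta$. If $\eta<0$, then the greatest element $(w,\dots,w)$ of $L$ has $w<z^*=u$. Each term $(p_j-u)\,v_j(p_j)$ is then strictly increasing for $p_j\le w$. So $d$ is the greatest element, which is a maximizer by the first case in the proof of Lemma 4.

## 4 Conclusions

We proved the main result of Davis et al. (2017) for both types of price ladder through one recursion on a lattice of price vectors. The recursion uses only the prices and preference weights of a nest, so the same candidates serve for every $v_0\ge0$ and all dissimilarity parameters in $[0,1]$. We did not revisit their approximation for continuous prices or their numerical experiments. The bound of $nq^3$ candidates comes from treating the windows separately, and we leave open whether it can be lowered by sharing candidates among the windows.
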